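\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bfb}{{\boldsymbol b}}
\newcommand{\bfc}{{\boldsymbol c}}
\newcommand{\bfm}{{\boldsymbol m}}
\newcommand{\bfu}{{\boldsymbol u}}
\newcommand{\bfv}{{\boldsymbol v}}
\newcommand{\bfw}{{\boldsymbol w}}
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\bfz}{{\boldsymbol z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{On Levenshtein Balls with Radius One\\ Inside a Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Fixed Length Levenshtein (FLL) metric, the ball with radius one around a codeword contains the words that can be confused with it after one deletion. We study how many codewords such a ball can contain, on average, in a code with $M$ words of length $n$ over a fixed alphabet of size $q$. Anticodes with diameter one and the average ball of the whole space are the two ends of this problem. We prove that the maximum is $(q-1+\frac{1}{q-1}+o(1))kn$ in two regimes: when $n^k\ll M\ll n^{k+1}$ for a fixed integer $k\ge1$, and when $M$ is superpolynomial and subexponential, with $k=\ln M/\ln(n/\ln M)$. In these regimes the constant falls to $q-1$ if alternating segments are limited to length $s$, where $4\le s=o(n/\ln M)$. We also show that no code, of any size, exceeds the average of the whole space by a factor larger than $16/15+o(1)$.
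\end{abstract}

\section{Introduction}

Deletions and insertions are frequent errors in DNA storage systems, and this has led to a closer study of the metric in which they are measured. For $\bfx,\bfy\in\Z_q^n$, the {\bf\emph{Fixed Length Levenshtein (FLL) distance}} $d_\ell(\bfx,\bfy)$ is the least $t$ such that $t$ deletions followed by $t$ insertions turn $\bfx$ into $\bfy$. The ball $L_1(\bfx)$ with radius one consists of the words that can be confused with $\bfx$ after a single deletion.

Sala and Dolecek~\cite{SD13} expressed $|L_1(\bfx)|$ through the runs and the alternating segments of $\bfx$. Bar-Lev, Etzion, and Yaakobi~\cite{BEY21,BEY23} gave its minimum, its maximum, which is $(q-1+o(1))n^2$, and its average, which is $\frac{(q-1)^2}{q}n^2+O(n)$. Concentration around the average was proved in~\cite{WW22}. It was also shown in~\cite{BEY21} that a largest binary anticode with diameter one has $n+1$ words. Yu, Ge, and Schwartz~\cite{YGS26} have since determined the largest size of an anticode for every fixed alphabet and diameter and large $n$. For diameter one it is $(q-1)n+1$.

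The anticode and the average ball are the two ends of one problem. For a nonempty code $\cC\subseteq\Z_q^n$ let
$$\lambda(\cC)\triangleq\frac{1}{|\cC|}\sum_{\bfx\in\cC}|L_1(\bfx)\cap\cC|.$$
Then $\lambda(\cC)=|\cC|$ exactly when $\cC$ is an anticode with diameter one, and $\lambda(\Z_q^n)$ is the average size of a ball. We ask how large $\lambda(\cC)$ can be when $|\cC|=M$. Equivalently, we ask for the largest number of pairs at FLL distance one among $M$ words, which is an edge-isoperimetric problem.

For fixed $q$ we prove that the maximum is
$$\left(q-1+\frac{1}{q-1}+o(1)\right)kn$$
in two regimes. In the first, $k\ge1$ is a fixed integer and $n^k\ll M\ll n^{k+1}$. In the second, $M$ is superpolynomial and subexponential in $n$, and $k=\ln M/\ln(n/\ln M)$. For example, the value $n+1$ of a binary anticode can be raised to $(2-\varepsilon)n$ with $O_\varepsilon(n)$ codewords, but reaching $(2+\varepsilon)n$ takes $\Omega_\varepsilon(n^2)$ codewords. The term $\frac1{q-1}$ comes from long alternating segments. In both regimes it disappears if their length is $o(n/\ln M)$, and in the second regime we show that this threshold is sharp.

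We do not determine the constant when $M$ has the order of an integer power of $n$, or when $M$ is exponential. However, for codes of every size we show that $\lambda(\cC)$ exceeds $\lambda(\Z_q^n)$ by a factor of at most $16/15+o(1)$. In the binary case the factor is at most $19/18+o(1)$, while the maximum size of a ball gives only $2+o(1)$.

The closest earlier results that we know for general $M$ concern the Hamming metric. Pairs of binary words at Hamming distance at most $r$ were counted in~\cite{H64} for $r=1$ and studied in~\cite{KKL88} for larger $r$. For $r=2$, Rashtchian and Raynaud~\cite{RR19} obtained a bound of the same order $kn$, tight up to a constant factor; see also~\cite{KS19}. Their tools are compressions and hypercontractivity, which use the product structure of the Hamming space. We work instead with the prefix tree of the code. The starting point is the familiar fact that a path in a tree has few light edges, which was used for approximate dictionary matching in~\cite{CGL04}. We also use the known fact that an error inside an alternating segment can be read both as an insertion and as a deletion. In~\cite[proof of Lemma~2.1]{YGS26}, such double readings are shown to force period two, and a step in our Lemma~\ref{lem:squares} is of the same kind.

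Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:constr} contains the constructions. The matching upper bounds and the main theorems are in Section~\ref{sec:sub}. Codes of arbitrary size are treated in Section~\ref{sec:any}.

\section{Preliminaries}
\label{sec:prelim}

The alphabet $\Z_q=\{0,\ldots,q-1\}$, $q\ge2$, is fixed. Asymptotic notation refers to $n\to\infty$, possibly along a subsequence. We write
$$\phi_q\triangleq q-1+\frac{1}{q-1}$$
and $\bfx_{[i,j]}=x_i\cdots x_j$. A \emph{run} is a maximal segment of equal symbols, and $\rho(\bfx)$ is the number of runs of $\bfx$. An \emph{alternating segment} is a segment of the form $abab\cdots$ with $a\ne b$.

The spheres $D_1(\bfx)$ and $I_1(\bfx)$ are the sets of words obtained from $\bfx$ by one deletion and by one insertion, respectively. The words of $D_1(\bfx)$ correspond bijectively to the runs of $\bfx$. Two words of length $n$ are at FLL distance at most one if and only if they have a common subsequence of length $n-1$. Adding or removing a common prefix or suffix does not change the distance.

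\begin{lemma}[\cite{L01}]\label{lem:lev}
If $\bfz,\bfz'\in\Z_q^{n-1}$ are distinct, then $|I_1(\bfz)|=(q-1)n+1$ and $|I_1(\bfz)\cap I_1(\bfz')|\le2$.
\end{lemma}

\begin{definition}
A code is {\bf $s$-limited} if no codeword has an alternating segment longer than $s$. The maximum of $\lambda(\cC)$ over all codes $\cC\subseteq\Z_q^n$ of size $M$ is denoted by $\Lambda_q(n,M)$, and the maximum over the $s$-limited ones by $\Lambda_q(n,M,s)$.
\end{definition}

\begin{definition}
A size $M=M(n)$ is in the {\bf polynomial regime with index $k$}, for a fixed integer $k\ge1$, if
$$M/n^k\to\infty\quad\text{and}\quad M/n^{k+1}\to0.$$
It is in the {\bf intermediate regime} if
$$\ln M/\ln n\to\infty\quad\text{and}\quad(\ln M)/n\to0,$$
and then its {\bf index} is $k\triangleq\ln M/\ln(n/\ln M)$.
\end{definition}

\section{Codes with a Large Average Ball}
\label{sec:constr}

In the first construction each codeword has $k$ nonzero symbols. Any of them can be deleted and replaced by a new one almost anywhere.

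\begin{lemma}\label{lem:sparse}
If $k\ge1$ and $n\ge5k$ are integers, then there is a $3$-limited code $\cC\subseteq\Z_q^n$ with
$$|\cC|\le\frac{(qn)^k}{k!}\quad\text{and}\quad\lambda(\cC)\ge(q-1)k(n-5k).$$
\end{lemma}
\begin{IEEEproof}
Let $\cC$ consist of the words with exactly $k$ nonzero symbols, any two of which are separated by at least two zeros. This code is $3$-limited and has at most $\binom nk q^k$ words. Deleting a nonzero symbol of $\bfx\in\cC$ gives $k$ distinct words $\bfz$. A nonzero symbol can be inserted into $\bfz$ in $n$ places, and at most $4k$ of them violate the separation. The other places give distinct codewords, so $|I_1(\bfz)\cap\cC|\ge(q-1)(n-4k)$. By Lemma~\ref{lem:lev}, the union of these $k$ sets has at least $(q-1)k(n-4k)-k^2$ words, and it lies in $L_1(\bfx)$.
\end{IEEEproof}

The second construction uses the inclusion
\begin{equation}\label{eq:double}
D_1\big((01)^{j+1}\big)\subseteq I_1\big((01)^j\big),
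\end{equation}
which holds since a deletion leaves $j$ of the pairs $01$ intact. For example, $01001$ is both $0101$ with an insertion and $010101$ with a deletion. If the lengths of the alternating segments are allowed to vary, then such an error can be repaired in two ways, and each repair leads to about $n$ or more codewords.

\begin{lemma}\label{lem:blocks}
Let $1\le k<\alpha$, $J\ge1$, and $n\ge\alpha(2J+7)$ be integers. There is an $(n/\alpha)$-limited code $\cC\subseteq\Z_q^n$ with $|\cC|\le(J+1)^\alpha(qn)^k/k!$ and
$$\lambda(\cC)\ge\phi_q\,k\left(1-\frac k\alpha\right)\frac{J}{J+1}\big(n-\alpha(2J+7)\big).$$
\end{lemma}
\begin{IEEEproof}
Let $L=\lfloor(n/\alpha-5)/2\rfloor-J$. Then $L\ge1$ and $2L\ge n/\alpha-2J-7$. Define the \emph{even} and the \emph{odd} blocks by
$$\cE=\{(01)^j:L\le j\le L+J\},\quad \cO=\bigcup_{j=L}^{L+J-1}I_1\big((01)^j\big).$$
Let $\cF$ be the set of words
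$$\bfb_1\,10001\,\bfb_2\,10001\cdots\bfb_\alpha\,10001$$
in which $k$ blocks $\bfb_r$ are in $\cO$ and the others are in $\cE$. These words have length at most $n$. No block has a run of length three, so $000$ occurs only in the separators, and a word of $\cF$ determines its blocks. Since $|\cO|\le Jqn/\alpha$,
$$|\cF|\le\binom\alpha k(J+1)^{\alpha-k}\left(\frac{Jqn}{\alpha}\right)^k\le(J+1)^\alpha\frac{(qn)^k}{k!}.$$

Take a word of $\cF$, one of its odd blocks $\bfb\in I_1((01)^j)$, and one of its even blocks $(01)^i$. Consider the following moves.
\begin{enumerate}
\item If $i<L+J$, replace $\bfb$ by $(01)^j$ and replace $(01)^i$ by a word of $I_1((01)^i)$. There are at least $2L(q-1)$ choices.
\item If $i>L$ and $\bfb\in D_1((01)^{j+1})$, replace $\bfb$ by $(01)^{j+1}$ and replace $(01)^i$ by a word of $D_1((01)^i)$. There are at least $2L$ choices.
\end{enumerate}
Each move is one deletion and one insertion. Its result is in $\cF$, where for the second move we use (\ref{eq:double}). Different moves, over all choices of the two blocks, give different sequences of blocks and hence different words.

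Now choose the word uniformly from $\cF$. Given the places of the odd blocks, the blocks are independent and uniform in $\cO$ or in $\cE$. Each of the two conditions on $i$ has probability $J/(J+1)$. Given $j$, the condition on $\bfb$ has probability
$$\frac{2j+2}{(q-1)(2j+1)+1}\ge\frac1{q-1}.$$
Thus the average number of moves is at least
$$k(\alpha-k)\frac{J}{J+1}\cdot2L\phi_q.$$
Moves preserve the length, so the words of $\cF$ of some single length have at least this average. Pad them with zeros to length $n$ to obtain $\cC$.

Finally, an alternating segment does not contain $00$. Hence it meets at most one block and has length at most $2(L+J)+4\le n/\alpha$.
\end{IEEEproof}

The next lemma adjusts the size of a code.

\begin{lemma}\label{lem:copies}
Let $n'=n-2\lceil\log_2M\rceil\ge1$, and let $\cC'\subseteq\Z_q^{n'}$ be a nonempty $s$-limited code with $s\ge1$ and $|\cC'|\le M$. There is an $(s+1)$-limited code $\cC\subseteq\Z_q^n$ of size $M$ with
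$$\lambda(\cC)\ge(1-|\cC'|/M)\lambda(\cC').$$
\end{lemma}
\begin{IEEEproof}
Take $\lfloor M/|\cC'|\rfloor$ full copies of $\cC'$ and, if needed, one partial copy. Append to each copy its own suffix from $\{00,11\}^{\lceil\log_2M\rceil}$. The full copies contain at least $M-|\cC'|$ words. An alternating segment that starts before the suffix contains at most one symbol of it, and one inside the suffix has length at most two.
\end{IEEEproof}

\section{Codes of Subexponential Size}
\label{sec:sub}

In this section $\cC\subseteq\Z_q^n$ is an arbitrary code of size $M$, where $M\ge n$, $\ln M=o(n)$, and $n$ is large. Put
\begin{gather*}
h=1+\ln M,\qquad\gamma=\ln\frac{n}{\ln M},\qquad\kappa=\frac{\ln M}{\gamma},\\
\Delta=\frac{n}{\gamma^2},\qquad\eta=\frac{h\gamma^3}{n},\qquad K=\frac{\ln M}{\ln(1/\eta)}.
\end{gather*}
We have $\gamma\to\infty$, $\kappa\ge1$, and $h/n=(1+o(1))e^{-\gamma}$. Therefore $\eta<1/2$, $K=(1+o(1))\kappa$, and
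\begin{equation}\label{eq:params}
h\Delta=o(\kappa n),\qquad h/\eta+h=o(\Delta),\qquad\Delta=o(n).
\end{equation}

We first show that almost all the close pairs that matter lie in spheres with many codewords. We then show that a codeword usually enters such a sphere through a very unlikely symbol, and that it has few of these.

\subsection{Rich Spheres}

Let $N(\bfu)$ be the number of codewords with prefix $\bfu$. For $|\bfu|<n$ and a symbol $a$, let $p(a|\bfu)=N(\bfu a)/N(\bfu)$, with $p(a|\bfu)=0$ if $N(\bfu)=0$. For any word $\bfc$ and any position $i\le\min\{|\bfc|,n\}$, let
$$p_i(\bfc)\triangleq p(c_i|\bfc_{[1,i-1]}),$$
and call this position \emph{live} if $N(\bfc_{[1,i-1]})>0$. For every codeword $\bfx$,
\begin{equation}\label{eq:product}
\prod_{i=1}^np_i(\bfx)=\frac1M.
\end{equation}

\begin{lemma}\label{lem:live}
For $0<\delta<1$, a word $\bfc$ has at most $h/\delta$ live positions with $p_i(\bfc)\le1-\delta$.
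\end{lemma}
\begin{IEEEproof}
The live positions form an interval $1,\ldots,j$, and $\prod_{i<j}p_i(\bfc)=N(\bfc_{[1,j-1]})/M\ge1/M$. Since $1-\delta\le e^{-\delta}$, at most $(\ln M)/\delta$ of these factors are at most $1-\delta$. Position $j$ adds at most one.
\end{IEEEproof}

\begin{definition}
A {\bf short center} is a word $\bfc$ of length $n-1$, and for it $S(\bfc)\triangleq I_1(\bfc)\cap\cC$. A {\bf long center} is a word $\bfc$ of length $n+1$, and for it $S(\bfc)\triangleq D_1(\bfc)\cap\cC$. Let $f(\bfc)=|S(\bfc)|$. A center is {\bf rich} if $f(\bfc)\ge\Delta$, and $\cR$ is the set of rich centers. The {\bf exit} of $\bfx\in S(\bfc)$ is the first position $i\le n-1$ with $x_i\ne c_i$, or $n$ if there is none.
\end{definition}

Note that $f(\bfc)\le qn$ for every center.

\begin{lemma}\label{lem:exit}
If $\bfx\in S(\bfc)$ has exit $i\le n-1$, then the shorter of $\bfx,\bfc$ is obtained by deleting the $i$-th symbol of the longer. Such an $i$ is the exit of at most $q-1$ words if $\bfc$ is short, and of at most one word if $\bfc$ is long. For every $i\le n$, the words of $S(\bfc)$ with exit $i$ have distinct $i$-th symbols.
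\end{lemma}
\begin{IEEEproof}
Suppose the shorter word is obtained by deleting the $j$-th symbol of the longer. The words agree before position $j$, so $j\le i$. Hence, from position $i$ on, the shorter word is the longer one shifted by one place. As they agree before position $i$, the first claim follows. Thus $\bfx$ is determined by $i$ and $x_i\ne c_i$ if $\bfc$ is short, and by $i$ if $\bfc$ is long. A word with exit $n$ is determined by its last symbol.
\end{IEEEproof}

\begin{lemma}\label{lem:rich}
We have $M\lambda(\cC)\le\sum_{\bfc\in\cR}f(\bfc)^2+o(\kappa nM)$.
\end{lemma}
\begin{IEEEproof}
Let $\bfx=\bfu a\bfx'$ and $\bfy=\bfu b\bfy'$ be codewords at distance one, where $a\ne b$ and $|\bfu|=i-1$. Name them so that $p_i(\bfx)\le1/2$. The words $a\bfx'$ and $b\bfy'$ have a common subsequence of length $n-i$. It cannot use both first symbols, so it equals $\bfx'$ or $\bfy'$. In the first case $\bfx,\bfy\in S(\bfu\bfx')$, and in the second $\bfx,\bfy\in S(\bfu ba\bfx')$.

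Thus the pair lies in $S(\bfc)$ for one of $q$ centers $\bfc$ that depend only on $\bfx$ and $i$. By Lemma~\ref{lem:live}, there are at most $2h$ choices of $i$ for each $\bfx$. Hence at most $2qh\Delta M$ unordered pairs at distance one lie in no $S(\bfc)$ with $\bfc$ rich. Since $M\lambda(\cC)$ counts the ordered pairs at distance at most one,
$$M\lambda(\cC)\le\sum_{\bfc\in\cR}f(\bfc)^2+M+4qh\Delta M,$$
and (\ref{eq:params}) completes the proof.
\end{IEEEproof}

\subsection{Defects}

\begin{definition}
A {\bf defect} is a pair $(\bfx,i)$, with $\bfx\in\cC$, such that $p(b|\bfx_{[1,i-1]})>1-\eta$ for some symbol $b\ne x_i$. An {\bf incidence} is a pair $(\bfc,\bfx)$ with $\bfc\in\cR$ and $\bfx\in S(\bfc)$. For an integer $s\ge1$, an incidence with exit $i$ is {\bf $s$-good} if $i+s\le n-1$, $p_i(\bfc)>1-\eta$, and $p_j(\bfc)>1/2$ for all $i<j\le i+s$.
\end{definition}

A defect satisfies $p_i(\bfx)<\eta$, so by (\ref{eq:product}) each codeword has at most $K$ defects. If $(\bfc,\bfx)$ is $s$-good with exit $i$, then $(\bfx,i)$ is a defect, and we say that the incidence \emph{uses} it.

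\begin{lemma}\label{lem:good}
The following hold for every integer $s\ge1$.
\begin{enumerate}
\item A rich center is in at most $q(h/\eta+4hs)$ incidences that are not $s$-good.
\item A defect is used by at most one $s$-good incidence with a short center and at most one with a long center.
\item $\sum_{\bfc\in\cR}f(\bfc)\le4KM$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Let $i$ be the exit of an incidence of $\bfc$ that is not $s$-good. There are at most $s+1\le2hs$ values $i\ge n-s$. Otherwise $i$ is a live position of $\bfc$, since a codeword begins with $\bfc_{[1,i-1]}$. At most $h/\eta$ such positions have $p_i(\bfc)\le1-\eta$. In the remaining case there is a first $j$ with $i<j\le i+s$ and $p_j(\bfc)\le1/2$, and this $j$ is live. There are at most $2h$ such $j$, and hence at most $2hs$ such $i$. By Lemma~\ref{lem:exit}, each $i$ is the exit of at most $q$ words.

2) Let the defect be $(\bfx,i)$. By Lemma~\ref{lem:exit}, the short center is $\bfx$ without its $i$-th symbol. The long center is $\bfx$ with a symbol $b$ inserted before position $i$, where $b$ is the unique symbol with $p(b|\bfx_{[1,i-1]})>1/2$.

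3) By part 1 and (\ref{eq:params}), at least half of the incidences of each rich center are $1$-good. By part 2, there are at most $2KM$ $1$-good incidences.
\end{IEEEproof}

The constant $\phi_q$ arises in the next lemma, which limits how often a defect is used twice. For the rest of this subsection we assume one of two settings:
\begin{itemize}
\item $\cC$ is unrestricted, $s=1$, and $\theta=\phi_q$;
\item $\cC$ is $s$-limited, where $s=s(n)$ is a positive integer with $s\ln M=o(n)$, and $\theta=q-1$.
\end{itemize}

\begin{lemma}\label{lem:squares}
Let $P$ be a set of defects. For $\bfc\in\cR$, let $e(\bfc)$ be the number of $s$-good incidences of $\bfc$ that use a defect outside $P$. Then
$$M\lambda(\cC)\le\theta n|P|+2\sum_{\bfc\in\cR}f(\bfc)e(\bfc)+o(\kappa nM).$$
\end{lemma}
\begin{IEEEproof}
Let $g(\bfc)$ be the number of $s$-good incidences of $\bfc$ that use a defect in $P$. By part 1 of Lemma~\ref{lem:good}, $f(\bfc)-g(\bfc)\le e(\bfc)+o(n)$, uniformly in $\bfc$. Also $f^2-g^2\le2f(f-g)$. By Lemma~\ref{lem:rich} and part 3 of Lemma~\ref{lem:good}, it is therefore enough to prove that
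\begin{equation}\label{eq:goal}
\sum_{\bfc\in\cR}g(\bfc)^2\le\theta n|P|.
\end{equation}
Below, $\bfz$ ranges over the rich short centers and $\bfw$ over the rich long centers. Lemma~\ref{lem:exit} gives $g(\bfz)\le(q-1)n$ and $g(\bfw)\le n$.

Suppose that a defect $(\bfx,i)$ is used by two $s$-good incidences $(\bfz,\bfx)$ and $(\bfw,\bfx)$. Write $\bfx=\bfu a\bfv$ with $|\bfu|=i-1$. Both centers begin with $\bfu$. In each of the positions $i,\ldots,i+s$, both continue with a symbol whose conditional probability exceeds $1/2$. By induction they agree up to position $i+s$. With Lemma~\ref{lem:exit} this gives
$$\bfz=\bfu\bfv,\qquad\bfw=\bfu v_1a\bfv,\qquad a\ne v_1,$$
and the words $\bfv$ and $v_1a\bfv$ have the same first $s+1$ symbols. Hence $a=v_2$, and $\bfv_{[1,s+1]}$ is an alternating segment of $\bfx$.

In the second setting this is impossible. Then $\sum_{\bfc}g(\bfc)\le|P|$, and (\ref{eq:goal}) follows from $g(\bfc)\le(q-1)n$.

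In the first setting, $a=v_2$ shows that $\bfz$ and $i$ determine $\bfx$. So at most $\min\{g(\bfz),n\}$ of the defects counted by $g(\bfz)$ are used twice, and
$$\sum_{\bfz}g(\bfz)+\sum_{\bfw}g(\bfw)\le|P|+\sum_{\bfz}\min\{g(\bfz),n\}.$$
Write $t^+=\max\{t,0\}$. Since $g(\bfw)^2\le ng(\bfw)$, we obtain
$$\sum_{\bfc\in\cR}g(\bfc)^2\le n|P|+\sum_{\bfz}\Big(g(\bfz)^2-n\big(g(\bfz)-n\big)^+\Big).$$
The function $(t^2-(t-1)^+)/t$ equals $t$ for $0<t\le1$ and $t-1+1/t$ for $t\ge1$. It is increasing, and its value at $q-1$ is $\phi_q-1$. Taking $t=g(\bfz)/n$, each term of the last sum is at most $(\phi_q-1)ng(\bfz)$. As $\sum_{\bfz}g(\bfz)\le|P|$, (\ref{eq:goal}) follows.
\end{IEEEproof}

\begin{lemma}\label{lem:upper}
We have $\lambda(\cC)\le(\theta+o(1))\kappa n$. If in addition $M=o(n^{k+1})$ for a fixed integer $k\ge1$, then $\lambda(\cC)\le(\theta+o(1))kn$.
\end{lemma}
\begin{IEEEproof}
For the first claim, apply Lemma~\ref{lem:squares} to the set $P$ of all defects. Then $|P|\le KM$ and $e(\bfc)=0$ for all $\bfc$.

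For the second claim, note that $\kappa$ and $K$ are bounded. Let $\xi=M^{-1/(k+1)}$ and $T=\sqrt{\xi n}$, so that $T\to\infty$. Let $P$ be the set of defects with $p_i(\bfx)<\xi$. By (\ref{eq:product}), no codeword has $k+1$ of them, so $|P|\le kM$. By Lemma~\ref{lem:squares}, it remains to show that $\sum_{\bfc\in\cR}f(\bfc)e(\bfc)=o(nM)$.

For $|\bfu|<n$, let $\delta(\bfu)=1-p(b|\bfu)$ if some symbol $b$ has $p(b|\bfu)>1-\eta$, and let $\delta(\bfu)=0$ otherwise. For $\bfx\in\cC$ let
$$\tau(\bfx)=\sum_{i=1}^n\delta(\bfx_{[1,i-1]}).$$
Then $\sum_{\bfx}\tau(\bfx)=\sum_{\bfu}N(\bfu)\delta(\bfu)$ is the total number of defects, which is at most $KM$. Hence at most $KM/T$ codewords have $\tau(\bfx)>T$. Together they are in at most $2K^2M/T$ $s$-good incidences.

Fix $\bfc\in\cR$, and let $X$ be the set of codewords that are counted by $e(\bfc)$ and satisfy $\tau(\bfx)\le T$. If $X$ is nonempty, let $\bfx^*\in X$ have the largest exit. Let $i$ be the exit of some word of $X$. The words of $X$ with this exit have distinct $i$-th symbols, all different from $c_i$, and each has $p_i(\bfx)\ge\xi$. Their number is therefore at most
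$$\delta(\bfc_{[1,i-1]})/\xi=\delta(\bfx^*_{[1,i-1]})/\xi.$$
Summing over $i$ gives $|X|\le\tau(\bfx^*)/\xi\le T/\xi=n/T$. By part 3 of Lemma~\ref{lem:good} and $f(\bfc)\le qn$,
$$\sum_{\bfc\in\cR}f(\bfc)e(\bfc)\le4KM\cdot\frac nT+qn\cdot\frac{2K^2M}{T},$$
which is $o(nM)$.
\end{IEEEproof}

\subsection{The Maximum Average Size of a Ball}

\begin{theorem}\label{thm:main}
Let $q\ge2$ be fixed, and let $M$ be in the polynomial or the intermediate regime, with index $k$. Then
$$\Lambda_q(n,M)=\left(q-1+\frac1{q-1}+o(1)\right)kn.$$
\end{theorem}
\begin{IEEEproof}
The upper bound is Lemma~\ref{lem:upper} in the first setting. For the lower bound, fix an integer $J\ge2$ and let $n'=n-2\lceil\log_2M\rceil=(1-o(1))n$. Let $k'=k$ in the polynomial regime and $k'=\lfloor(1-1/J)k\rfloor$ in the intermediate regime. Let $\cC'$ be the code of Lemma~\ref{lem:blocks} with parameters $n'$, $k'$, $J$, and $\alpha=Jk'$.

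In the polynomial regime $|\cC'|=O(n^k)=o(M)$. In the intermediate regime $\alpha=o(\ln M)$ and $\ln(n/k')=(1+o(1))\gamma$, so
\begin{align*}
\ln|\cC'|&\le\alpha\ln(J+1)+k'\big(1+\ln(qn/k')\big)\\
&=(1-1/J+o(1))\ln M,
\end{align*}
and again $|\cC'|=o(M)$. Since $\alpha=o(n)$, Lemmas~\ref{lem:blocks} and~\ref{lem:copies} give
$$\Lambda_q(n,M)\ge(1-1/J)^3(\phi_q-o(1))kn.$$
As $J$ is arbitrary, the theorem follows.
\end{IEEEproof}

\begin{corollary}
Fix $q\ge2$, an integer $k\ge1$, and $\varepsilon>0$. There are constants $A,a>0$ such that for all large $n$ the following hold.
\begin{enumerate}
\item Some code $\cC\subseteq\Z_q^n$ with at most $An^k$ words has $\lambda(\cC)\ge(\phi_qk-\varepsilon)n$.
\item Every code $\cC\subseteq\Z_q^n$ with $\lambda(\cC)\ge(\phi_qk+\varepsilon)n$ has at least $an^{k+1}$ words.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Part 1 is Lemma~\ref{lem:blocks} with large constants $\alpha$ and $J$. If part 2 failed, there would be a sequence of such codes with $n\le\lambda(\cC)\le|\cC|=o(n^{k+1})$, contrary to Lemma~\ref{lem:upper}.
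\end{IEEEproof}

\begin{theorem}\label{thm:limited}
Let $q$, $M$, and $k$ be as in Theorem~\ref{thm:main}, and let $s=s(n)\ge4$ be an integer.
\begin{enumerate}
\item If $(s\ln M)/n\to0$, then
$$\Lambda_q(n,M,s)=(q-1+o(1))kn.$$
\item If $(s\ln M)/n\to\infty$ and $M$ is in the intermediate regime, then
$$\Lambda_q(n,M,s)=(\phi_q+o(1))kn.$$
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) The upper bound is Lemma~\ref{lem:upper} in the second setting. For the lower bound, take $J$, $n'$, and $k'$ as in the proof of Theorem~\ref{thm:main}, and let $\cC'$ be the code of Lemma~\ref{lem:sparse}. The same estimate gives $|\cC'|=o(M)$. Lemma~\ref{lem:copies} yields a $4$-limited code of size $M$ with $\lambda(\cC)\ge(1-1/J)(q-1-o(1))kn$, and $J$ is arbitrary.

2) The upper bound is Theorem~\ref{thm:main}. For the lower bound, repeat its proof with $\alpha=\max\{Jk',\lceil2n/s\rceil\}$. We still have $\alpha\ge Jk'$ and $\alpha=o(\ln M)$, so all the estimates hold. The alternating segments of the resulting code have length at most $n/\alpha+1\le s$.
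\end{IEEEproof}

\section{Codes of Arbitrary Size}
\label{sec:any}

One may try to improve on the average ball of the whole space by keeping only words with large balls. We show that the possible gain is small. The idea is to charge each close pair mostly to the word that loses a symbol from a longer run.

A \emph{profile} is a finitely supported sequence $\bfm=(m_0,m_1,\ldots)$ of nonnegative reals with $\sum_jm_j=q-1$ and $\sum_jjm_j=1$. For $0\le\beta\le1$ define
\begin{align*}
Q(\bfm)&\triangleq\sum_{j\ge0}\big(m_j^2+m_jm_{j+1}\big),\\
G_\beta(\bfm)&\triangleq\beta Q(\bfm)+(1-\beta)(q-1)m_0.
\end{align*}

\begin{lemma}\label{lem:profile}
For every nonempty $\cC\subseteq\Z_q^n$ and every $0\le\beta\le1$,
$$\lambda(\cC)\le\Big((q-1)^2-\inf_{\bfm}G_\beta(\bfm)\Big)n^2+O(n),$$
where the infimum is over all profiles.
\end{lemma}
\begin{IEEEproof}
For $\bfz\in D_1(\bfx)$, let $r(\bfz,\bfx)$ be the length of the run of $\bfx$ from which a symbol is deleted. Let $\omega(i,j)=1+\beta\,\mathrm{sgn}(i-j)$. Then $\omega\ge0$ and $\omega(i,j)+\omega(j,i)=2$, so
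\begin{align*}
M'&\triangleq\sum_{\bfz\in\Z_q^{n-1}}|I_1(\bfz)\cap\cC|^2\\
&=\sum_{\bfz}\ \sum_{\bfx,\bfy\in I_1(\bfz)\cap\cC}\omega\big(r(\bfz,\bfx),r(\bfz,\bfy)\big)\\
&\le\sum_{\bfx\in\cC}\ \sum_{\bfz\in D_1(\bfx)}\ \sum_{\bfy\in I_1(\bfz)}\omega\big(r(\bfz,\bfx),r(\bfz,\bfy)\big).
\end{align*}
Since $|\cC|\lambda(\cC)\le M'$, it is enough to bound the inner double sum for each $\bfx$.

For $j\ge1$ let $nm_j$ be the number of runs of length $j$ in $\bfx$, and let $m_0=q-1-\rho(\bfx)/n$. This is a profile. Let $\bfz\in D_1(\bfx)$. For $j\ge1$, the words $\bfy\in I_1(\bfz)$ with $r(\bfz,\bfy)=j+1$ correspond to the runs of length $j$ in $\bfz$. The other $(q-1)n+1-\rho(\bfz)$ words have $r(\bfz,\bfy)=1$. A deletion affects at most three runs. Hence, for $j\ge0$, the number of words with $r(\bfz,\bfy)=j+1$ is $nm_j$, up to an error whose absolute values sum to $O(1)$ over all $j$. The inner double sum is therefore
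$$n^2\sum_{i\ge1}\sum_{j\ge0}m_im_j\,\omega(i,j+1)+O(n).$$
The coefficient of $n^2$ is affine in $\beta$. At $\beta=0$ it equals $(q-1)(q-1-m_0)$, and at $\beta=1$ it equals
$$2\sum_{j<i}m_im_j-\sum_{j\ge0}m_jm_{j+1}=(q-1)^2-Q(\bfm).$$
Thus it equals $(q-1)^2-G_\beta(\bfm)$.
\end{IEEEproof}

\begin{theorem}\label{thm:any}
Let $q\ge2$ be fixed. Every nonempty code $\cC\subseteq\Z_q^n$ satisfies
$$\lambda(\cC)\le R_q\,\lambda(\Z_q^n)+O(n),$$
where $R_2=\frac{19}{18}$, $R_3=\frac{3}{2\sqrt2}$, and $R_q=\frac{q^2}{q^2-1}$ for $q\ge4$. In all cases $R_q\le\frac{16}{15}$.
\end{theorem}
\begin{IEEEproof}
By~\cite{BEY21}, $\lambda(\Z_q^n)=\frac{(q-1)^2}{q}n^2+O(n)$. The function $G_\beta$ is convex, since $2Q(\bfm)=m_0^2+\sum_j(m_j+m_{j+1})^2$. Suppose that a profile $\bfm^*$ and reals $A,B$ satisfy $\partial_jG_\beta(\bfm^*)\ge A-Bj$ for all $j\ge0$, with equality whenever $m_j^*>0$. Then every profile $\bfm$ satisfies
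$$G_\beta(\bfm)-G_\beta(\bfm^*)\ge\sum_j(A-Bj)(m_j-m_j^*)=0.$$
We exhibit such a minimizer and apply Lemma~\ref{lem:profile}.

\textbf{Case 1 -} $q=2$. Take $\beta=3/4$ and $\bfm^*=\frac19(4,2,2,1,0,\ldots)$. The gradient is $\frac1{12}(13,10,7,4,1,0,0,\ldots)$, so the condition holds with $A-Bj=(13-3j)/12$. Since $G_\beta(\bfm^*)=17/36$, we obtain $\lambda(\cC)\le\frac{19}{36}n^2+O(n)$.

\textbf{Case 2 -} $q\ge3$. Let $t$ be the smaller root of $2t^2-(q+1)t+1=0$, so that $\frac1{q+1}<t<\frac12$. Take
$$\bfm^*=(q-2+t,\ 1-2t,\ t,\ 0,\ldots),$$
and define $\beta\in(0,1)$ by $(1-\beta)(q-1)=2\beta(1-2t)$. The gradient is
$$\beta\,(2q-1-4t,\ q-2t,\ 1,\ t,\ 0,\ 0,\ldots).$$
Its first three entries form a decreasing arithmetic progression whose next term, $\beta(2-q+2t)$, is negative. So the condition holds. Moreover,
$$Q(\bfm^*)-(q-1)m_0^*=2t^2-(q+1)t+1=0,$$
and hence $G_\beta(\bfm^*)=(q-1)m_0^*$. It follows that $\lambda(\cC)\le(q-1)(1-t)n^2+O(n)$. The ratio of this coefficient to $(q-1)^2/q$ is $q(1-t)/(q-1)$. It is less than $q^2/(q^2-1)$, and for $q=3$, where $1-t=1/\sqrt2$, it equals $R_3$.
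\end{IEEEproof}

\noindent{\bf Note:} We do not claim that the constants $R_q$ are optimal, and we do not know whether they can be replaced by~$1$.

\end{document}
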